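# Stationarity of the Birth-Death Sampler for Mixture Models — a short proof by symmetry

Claude

*Autonomous unpublished manuscript*

### Abstract

Stephens (2000) showed that a non-explosive birth-death process on the components of a mixture preserves an exchangeable posterior distribution whenever its rates satisfy a certain identity. His proof depends on the theory of Preston (1976). We prove the same theorem in about a page, directly from the definition of the process. The identity makes death the adjoint of birth, and the transition operator is then symmetric because its expansion in jumps reads the same in both directions. The rates may be unbounded and the posterior density may vanish. We also show that non-explosion cannot be omitted, and that it is automatic for a process started from the posterior when the birth rate has finite posterior mean.

**Keywords:** Birth-death process, Explosion, MCMC, Mixture model, Reversibility, Stationary distribution

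## 1 Introduction

When the number of components in a mixture is unknown, a sampler for the posterior distribution has to move between spaces of different dimension. Richardson and Green (1997) do this with the reversible jumps of Green (1995). Stephens (2000), building on Ripley (1977), lets components appear and disappear in continuous time. His Theorem 3.1, which justifies the method, gives an identity between the birth and death rates under which the posterior is stationary.

Stephens' proof starts from a theorem of Preston (1976), by which two families of integral equations suffice for stationarity. He checks one family by passing between prior and posterior measures on labelled and unlabelled spaces, with the help of a change of variable lemma, and notes that the other is similar. States of zero density are treated separately. Cappé *et al.* (2003) extend the sampler to other moves, working from local balance equations whose sufficiency again comes from the general theory of jump processes. Related samplers are justified in the same way (see for example Huber, 2012; Greenberg *et al.*, 2026).

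In this paper we give a proof which quotes no criterion for stationarity. One calculation shows that births and deaths are adjoint operations, so that jumping is a symmetric operation. Waiting is also symmetric, since it is multiplication by a function. The process alternates between waiting and jumping, and summing over the jump times gives a symmetric transition operator. Stationarity follows when only finitely many jumps occur in finite time, which is part of Stephens' definition of the process.

The ingredients are classical. The expansion in jumps goes back to Feller (1940), and reversing a path is a standard device (see Kelly, 1979). That symmetric rates give a symmetric minimal process is known on general state spaces (Chen, 2004, Chapter 6). The adjoint relation is an analogue of the formula of Mecke (1967), versions of which for the Dirichlet process are given by Dello Schiavo and Lytvynov (2017) and Last (2018). The property of the simplex that we use is a case of neutrality (Connor and Mosimann, 1969). None of these results is assumed below. Our contribution is to arrange the ideas into one short and complete argument.

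Section 2 describes the model and Section 3 states the theorem. Section 4 gives two examples, and Section 5 compares the proof with the original. The proof itself is in the appendix (Section 6).

## 2 Bayesian mixture models

### 2.1 Notation

A component is a pair $u=(\pi,\phi)$ consisting of a weight $\pi$ and a parameter $\phi$ in a $\sigma$-finite measure space $(\Phi,\nu)$. We write $\mathrm du=\mathrm d\pi\,\nu(\mathrm d\phi)$ on $(0,1)\times\Phi$.

For $k\ge1$, let $\Lambda_k$ be the set of lists $y=((\pi_1,\phi_1),\dots,(\pi_k,\phi_k))$ whose weights are positive and sum to one. Let $\Omega_k$ be the same set with the order ignored, and put $\Omega=\bigcup_{k\ge1}\Omega_k$. A measurable function on $\Omega_k$ is a symmetric measurable function on $\Lambda_k$, and we always integrate it as such. One such function is the likelihood of data $x_1,\dots,x_n$ under component densities $f$,

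$$L(y)=\prod_{j=1}^n\sum_{i=1}^k\pi_i f(x_j;\phi_i,\eta).$$

The common parameter $\eta$ and the hyperparameters $\omega$ are fixed throughout.

### 2.2 Prior and posterior

On $\Lambda_k$ take the measure $\mathcal M_k=\mathcal U^{k-1}\times\nu^k$, where $\mathcal U^{k-1}$ is the uniform probability distribution of the $k$ weights (a point mass if $k=1$). Permuting the components preserves $\mathcal M_k$.

The prior has an arbitrary symmetric density $r$ with respect to these measures. The posterior $\mu=p(k,\boldsymbol\pi,\boldsymbol\phi\mid x^n,\omega,\eta)$ therefore has density

$$\rho=rL/Z,\qquad Z=\sum_{k\ge1}\int rL\,\mathrm d\mathcal M_k\in(0,\infty).$$

For measurable $g,h:\Omega\to[0,\infty]$ we write

$$\langle g,h\rangle=\int gh\,\mathrm d\mu=\sum_{k\ge1}\int gh\rho\,\mathrm d\mathcal M_k,$$

allowing the value $\infty$ and taking $0\cdot\infty=0$.

## 3 The birth-death process and its stationary distribution

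### 3.1 Births and deaths

The process is that of Stephens (2000), and has two kinds of jump.

**Births:** From $y$, a birth occurs at rate $\beta(y)$, and the new component $u=(\pi,\phi)$ has probability distribution $b(y;u)\,\mathrm du$. The next state, $y\cup u$, is formed by multiplying the old weights by $1-\pi$ and appending $u$.

**Deaths:** From a state $z$ with at least two components, each component $u=(\pi,\phi)$ dies at rate $d(z\setminus u;u)$. The next state, $z\setminus u$, is formed by removing $u$ and dividing the other weights by $1-\pi$. There are no deaths from $\Omega_1$.

Thus $(y\cup u)\setminus u=y$. The functions $\beta$, $b$ and $d$ are measurable, non-negative and finite. Nothing is lost by our exclusion of zero weights, since they have posterior probability zero and are almost surely never created by a jump.

Let $q(y)$ be the total rate of all jumps from $y$. The process $Y_t$ stays at $y$ for an exponential time of rate $q(y)$, or for ever if $q(y)=0$, and then makes a jump chosen in proportion to the rates. Let $T_m$ be the time of the $m$th jump ($\infty$ if there is none), and let $\zeta=\lim_m T_m$. The transition operator is

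$$P_tg(y)=E\big[g(Y_t);\ t<\zeta\mid Y_0=y\big].$$

The process is *non-explosive* if $\zeta=\infty$ almost surely. Stephens includes this in his definition of a birth-death process, in the first paragraph of his appendix. We need it only when $Y_0$ has distribution $\mu$.

### 3.2 Stationarity

**Theorem 3.1.** *With the prior and posterior of Section 2.2, suppose that*

$$(k+1)\,d(y;u)\,r(y\cup u)L(y\cup u)\,k(1-\pi)^{k-1}=\beta(y)\,b(y;u)\,r(y)L(y)\tag{1}$$

*for all $k\ge1$, $y\in\Omega_k$ and $u=(\pi,\phi)\in(0,1)\times\Phi$. Then*

$$\langle h,P_tg\rangle=\langle P_th,g\rangle\tag{2}$$

*for all $t\ge0$ and all measurable $g,h\ge0$. In particular, if the process started from $\mu$ is non-explosive, then $\mu$ is a stationary distribution.*

*Proof.* See the appendix (Section 6). □

Condition (1) is Stephens' equation (15), and the last assertion is his Theorem 3.1. Equation (2) adds that the process is reversible. The following corollary plays no part in the proof of the theorem, but makes non-explosion easy to check.

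**Corollary 3.2.** *If (1) holds and $\int\beta\,\mathrm d\mu<\infty$, then the process started from $\mu$ is non-explosive, and so $\mu$ is stationary.*

*Proof.* See the end of the appendix. □

## 4 Examples

In both examples the prior and the birth density on $\Omega_k$ are

$$r(y)=p(k)\prod_{i=1}^k\widetilde p(\phi_i),\qquad b(y;u)=k(1-\pi)^{k-1}\,\widetilde p(\phi),$$

where $p$ is a probability mass function and $\widetilde p$ is a probability density on $\Phi$. Condition (1) then holds if

$$(k+1)\,d(y;u)\,p(k+1)L(y\cup u)=\beta(y)\,p(k)L(y).\tag{3}$$

### 4.1 Example 1: Constant birth rate

Suppose that $L$ and $p$ are positive. Stephens' Algorithm 3.1 takes $\beta$ to be a constant $\lambda_b$ and defines $d$ by (3). Although the death rates involve likelihood ratios and may be unbounded, Corollary 3.2 shows that the posterior is stationary. The same holds if $p$ is positive only on $\{1,\dots,k_{\max}\}$ and we set $\beta(y)=d(y;u)=0$ for $k\ge k_{\max}$.

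### 4.2 Example 2: An explosive process

Take $L$ constant, $\widetilde p$ positive and $p(k)=2^{-k}$. For $y\in\Omega_k$ set

$$\beta(y)=4^k,\qquad d(y;u)=\frac{2\cdot4^k}{k+1},$$

so that (3) holds. The total death rate on $\Omega_k$ is $4^k/2$ for $k\ge2$. At its jump times the number of components is therefore a simple random walk, which steps up with probability $2/3$ (with probability one from $k=1$).

From any level, the walk steps up and never returns with probability at least $\frac23\cdot\frac12=\frac13$. Level $k$ is thus visited at most three times on average, and each visit has mean length at most $4^{-k}$. Hence

$$E\zeta\le3\sum_{k\ge1}4^{-k}=1.$$

For $t>1$ we have $\langle1,P_t1\rangle=\Pr(\zeta>t)<1$, so $P_t$ does not preserve $\mu$. Non-explosion therefore does not follow from (1), and cannot be dropped from the theorem.

## 5 Discussion

The proof is shorter than the original for three reasons.

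**A:** Using two test functions gives a single identity, (5) below, in place of two families of balance equations. Preston's equations are the cases in which one function is $1$ and the other is an indicator. The general identity is no harder to check, and it can be applied repeatedly along a path. This is why a few lines can replace the appeal to Preston's theorem.

**B:** The calculation is made against $\mathcal M_k$, and we never divide by a density. The Jacobian enters only as the volume factor of a dilation. States of zero density need no separate argument, and Stephens' side conditions (13) and (14) are not used.

**C:** Every integrand is non-negative, so Tonelli's theorem justifies every interchange of sums and integrals. We never differentiate the semigroup or truncate the rates, and no generator domain or integrability condition arises.

Like the original theorem, ours concerns stationarity only. Convergence from other starting distributions requires further assumptions, as the case $\beta=d=0$ shows.

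## 6 Appendix: Proof of Theorem 3.1

*Proof.* For measurable $g\ge0$ define

$$Bg(y)=\beta(y)\int b(y;u)\,g(y\cup u)\,\mathrm du,\qquad Dg(z)=\sum_{u\in z}d(z\setminus u;u)\,g(z\setminus u),$$

with $Dg=0$ on $\Omega_1$. Then $Q=B+D$ is the kernel of jump rates, and $q=Q1$.

**Death is the adjoint of birth.** Fix $k\ge1$, and write each $z\in\Lambda_{k+1}$ as $y\cup u$, where $u=(\pi,\phi)$ is its last component. For given $\pi$, the first $k$ weights of $z$ range over the $(k-1)$-dimensional simplex dilated by $1-\pi$, whose volume is proportional to $(1-\pi)^{k-1}$. So under $\mathcal U^k$ the last weight has density $k(1-\pi)^{k-1}$, and given its value the weights of $y$ are uniform. That is,

$$\mathcal M_{k+1}(\mathrm dz)=k(1-\pi)^{k-1}\,\mathrm du\,\mathcal M_k(\mathrm dy).\tag{4}$$

Since $h$, $\rho$ and $\mathcal M_{k+1}$ are invariant under permutations, each of the $k+1$ terms of $Dg$ contributes as much as the last to the integral below. Using (4) and then (1),

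$$\begin{aligned}
\int h\,(Dg)\,\rho\,\mathrm d\mathcal M_{k+1}
&=\iint h(y\cup u)\,g(y)\,(k+1)\,d(y;u)\,\rho(y\cup u)\,k(1-\pi)^{k-1}\,\mathrm du\,\mathcal M_k(\mathrm dy)\\
&=\iint h(y\cup u)\,g(y)\,\beta(y)\,b(y;u)\,\rho(y)\,\mathrm du\,\mathcal M_k(\mathrm dy)\\
&=\int(Bh)\,g\,\rho\,\mathrm d\mathcal M_k.
\end{aligned}$$

Summing over $k\ge1$ gives

$$\langle h,Dg\rangle=\langle Bh,g\rangle.\tag{5}$$

Exchanging $g$ and $h$ gives $\langle h,Bg\rangle=\langle Dh,g\rangle$. Adding the two shows that $Q$ is symmetric: $\langle h,Qg\rangle=\langle Qh,g\rangle$.

**The transition operator is symmetric.** Let $W_s$ be multiplication by $e^{-sq}$, which is also symmetric. From $y$, the process waits longer than $s$ with probability $e^{-sq(y)}$. It first jumps during $\mathrm ds$, and into $\mathrm dz$, with probability $e^{-sq(y)}\,\mathrm ds\,Q(y,\mathrm dz)$. Splitting the event $\{t<\zeta\}$ according to the number and times of the jumps therefore gives

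$$P_tg=W_tg+\sum_{m\ge1}\ \int_{0<t_1<\dots<t_m<t}W_{t_1}Q\,W_{t_2-t_1}Q\cdots Q\,W_{t-t_m}\,g\ \mathrm dt_1\cdots\mathrm dt_m.\tag{6}$$

Pair (6) with $h$, and move the factors onto $h$ one at a time. Each factor is symmetric, so the only effect is to reverse the order of the $m+1$ waiting times. The reflection

$$(t_1,\dots,t_m)\mapsto(t-t_m,\dots,t-t_1)$$

restores their order, and preserves both the region of integration and Lebesgue measure. This proves (2).

Finally, if the process started from $\mu$ is non-explosive, then $P_t1=1$ $\mu$-almost everywhere. Taking $h=1$ in (2) gives $\int P_tg\,\mathrm d\mu=\int g\,\mathrm d\mu$ for all $g\ge0$, which is stationarity. □

*Proof of Corollary 3.2.* Start the process from $\mu$. For $m\ge0$, take the $m$-jump term of (6) at time $s$ with $g=q$, and integrate it against $\mu$. The result is the density of $T_{m+1}$ at $s$. Summing over $m$ and using (2),

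$$E\,\#\{m\ge1:T_m\le t\}=\int_0^t\langle1,P_sq\rangle\,\mathrm ds=\int_0^t\langle P_s1,q\rangle\,\mathrm ds\le t\,\langle1,q\rangle.$$

By (5), $\langle1,q\rangle=\langle1,B1\rangle+\langle1,D1\rangle=2\int\beta\,\mathrm d\mu<\infty$. So almost surely only finitely many jumps occur by each finite time. □
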